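\documentclass[aps,pra,onecolumn,notitlepage,nofootinbib]{revtex4-2}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newenvironment{proofsketch}{\paragraph*{Proof Sketch:}}{\hfill$\square$}

\newcommand{\II}{\mathbb{I}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Haf}{\mathrm{Haf}}
\newcommand{\PM}{\mathrm{PM}}
\newcommand{\cyc}{\mathrm{cyc}}
\newcommand{\Sim}{\mathsf{Sim}}
\newcommand{\GBS}{\mathsf{GBS}}

\begin{document}

\title{No Superpolynomial Advantage of Gaussian Boson Sampling on Planted Clique Detection, Even with Signed or Complex Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}


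\begin{abstract}
We ask whether any efficient use of the output of Gaussian Boson Sampling (GBS) can reveal a planted biclique that classical computation misses. Existing negative answers concern one statistic of the samples, or non-negative matrices, for which the sampler is itself classically easy. They leave open signed encodings such as the centered adjacency matrix, for which no efficient classical sampler is known. We allow any fixed pair of complex amplitudes for edges and non-edges, polynomially many collision-free samples, and any polynomial-size post-processing circuit that also reads the graph. We prove unconditionally that a polynomial-size classical circuit can replace the sampler, with an inverse-polynomial change in the acceptance probability on almost all null and planted graphs. With $O(\sqrt n)$ photons this covers every planted size $K=O(\sqrt n)$, for cliques as well as bicliques. The proof rests on a general theorem: small circuits can simulate polynomially many one-bit answers of an arbitrary oracle about small random subgraphs. The same theorem shows that no polynomial-size verifier can certify dilute collision-free GBS on a matrix with independent random entries.
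\end{abstract}

\maketitle

\section{Introduction}

The \emph{planted clique problem}~\cite{jerrum} and its bipartite version, the \emph{planted biclique problem}~\cite{feldman}, ask whether a complete subgraph of size $K$ has been hidden in a random graph of size $n$. Spectral methods succeed when $K=\Omega(\sqrt n)$~\cite{aks}. For $\log n\ll K\ll\sqrt n$ the hidden subgraph can be found by exhaustive search, but no polynomial-time method is known, and this presumed hardness has been proposed as a basis for cryptography~\cite{juels}.

\emph{Gaussian Boson Sampling (GBS)}~\cite{hamilton}, a variant of Boson Sampling~\cite{aa}, can be programmed with a weighted graph. It then returns vertex sets with probability proportional to the squared modulus of their Hafnian~\cite{bradler}. Such samples have been used to seed searches for dense subgraphs and cliques~\cite{arrazola,banchi,deng}. Chen, Massouli\'e and Towsley~\cite{cmt} asked whether they give a computational advantage for the planted biclique problem. They showed that, for $K=o(\sqrt n)$, the planting shifts the frequency of a node in the samples by less than its natural fluctuation. They left other uses of the samples open.

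Two later results go further. Following~\cite{oh,zhang}, Anand et al.~\cite{anand} gave a classical polynomial-time sampler for GBS on the $0/1$ adjacency matrix of any graph. Their method needs non-negative entries, and a recent review~\cite{su} names signed adjacency matrices as a remaining route to a quantum advantage on graph problems. Dou et al.~\cite{dou} showed that, for a Haar-random interferometer, the mean of a function of one sample can be estimated classically. Their function must not depend on the interferometer, and they list instance-dependent post-processing as an open problem. A clique search does depend on the instance, since it consults the graph.

The case left open is a natural one. Centering the adjacency matrix removes its large, uninformative eigenvalue, and is the usual first step of a spectral algorithm. It also produces a matrix with independent mean-zero entries. For Gaussian matrices of this kind, GBS is classically hard under standard conjectures~\cite{grier}. One should therefore not expect to answer the following question by reproducing the sampler's distribution: \emph{Can GBS with signed or complex weights, followed by arbitrary efficient post-processing, detect planted bicliques that classical circuits cannot?}

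We show that it cannot. Let $2m$ be the number of photons in a sample. Our results are as follows.
\begin{enumerate}
\item Suppose that an arbitrary oracle answers one-bit questions about polynomially many uniformly random subgraphs on $2m$ vertices, where $m,K\le n^{1-\epsilon}$. If $mK=o(n\log n)$, then a polynomial-size circuit simulates its answers, on both null and planted graphs, against all tests of a given polynomial size (Theorem~\ref{thm:probes}). The scale $n\log n$ cannot be improved unless the planted clique conjecture is false.

\item For every fixed pair of complex amplitudes for edges and non-edges, GBS samples can be extracted from such answers. Hence the sampler can be removed from any polynomial-size algorithm at polynomial cost (Theorem~\ref{thm:main}). In the regime $m=O(\sqrt n)$ of~\cite{cmt}, this holds throughout the conjectured hard range of $K$, for detection and for search.

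\item For random matrices with independent mean-zero entries, every polynomial-size verifier of collision-free GBS samples is fooled by one polynomial-size classical circuit that receives the matrix as its input (Theorem~\ref{thm:verify}).
\end{enumerate}
The simulation theorems use no complexity assumption. The classical circuits are non-uniform: they contain advice that depends on the parameters, but not on the input graph.

The closest earlier idea is an observation of Brand\~ao, reported by Aaronson and Arkhipov~\cite{aa2}. Using the regularity lemma of Trevisan, Tulsiani and Vadhan~\cite{ttv}, it shows that a fixed boson sampling distribution can be imitated against tests of a fixed polynomial size. The imitating circuit depends on the interferometer. In our setting it could therefore contain the planted clique, so it gives no algorithm. The leakage simulation lemma of Jetchev and Pietrzak~\cite{jp} treats the instance as an input, but its cost is exponential in the number of simulated bits. We combine the boosting method of~\cite{ttv} with a recursive form of the restriction argument of Nisan and Wigderson~\cite{nw}, and obtain a cost polynomial in the number of bits.

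Section~\ref{sec:setup} defines the graph models and the sampler. Section~\ref{sec:method} introduces the oracle model and two lemmas about it. Section~\ref{sec:main} states the simulation theorems and their consequences for planted cliques. Section~\ref{sec:discussion} describes their scope and the application to verification, and Section~\ref{sec:conclusion} concludes. Complete proofs are in the appendices.

\section{Background and Problem Setup}\label{sec:setup}

We first give a common description of the biclique and clique problems. We then specify how a graph is loaded into the sampler and what an algorithm may do with the output.

\subsection{Planted Biclique and Clique Problems}

The \emph{host graph} $H$, with vertex set $\cV$, is either the complete bipartite graph with $n$ vertices on each side or the complete graph on $n$ vertices. Fix $p\in(0,1)$. Under the \emph{null law} $Q$, the graph $G$ contains each edge of $H$ independently with probability $p$. Under the \emph{planted law} $P$, we also choose $K$ vertices uniformly at random ($K$ on each side in the bipartite case) and add all edges of $H$ between chosen vertices. These vertices and edges are called planted.

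The \emph{advantage} of a test is its acceptance probability under $P$ minus its acceptance probability under $Q$. The planted (bi)clique conjecture, in its non-uniform form, states that polynomial-size circuits have advantage $o(1)$ when $K\le n^{1/2-\Omega(1)}$.

Circuits are Boolean with fan-in two, and may use random bits unless called deterministic. Their size counts gates and inputs. A real-valued circuit outputs a dyadic rational in binary.

\subsection{Gaussian Boson Sampling with Complex Weights}

Fix $(\alpha,\beta)\in\mathbb{C}^2\setminus\{(0,0)\}$, independent of $n$. We encode $G$ as a symmetric matrix $X$ that vanishes off the edges of $H$ and satisfies
\begin{align}
X_e=\alpha\ \text{ if } e\in G,\qquad X_e=\beta\ \text{ if } e\in H\setminus G.
\end{align}
The encoding of~\cite{cmt} is $(1,0)$, the $\pm1$ encoding is $(1,-1)$, and the centered encoding is $(1-p,-p)$.

A \emph{window} is the vertex set $S$ of a matching of $H$ with $m$ edges. Thus $|S|=2m$, with $m$ vertices on each side in the bipartite case. Let $\PM(S)$ be the set of perfect matchings of $S$ in $H$. Its size $\Lambda_m$ is $m!$ for the bipartite host and $(2m-1)!!$ for the complete host. We write $\dE_S$ for the average over a uniform window, and note that
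\begin{align}\label{eq:spread}
\dP(I\subseteq S)\le (2m/n)^{|I|}\qquad\text{for all } I\subseteq\cV .
\end{align}
Define
\begin{align}\label{eq:w}
\Haf_S:=\sum_{M\in\PM(S)}\prod_{e\in M}X_e,\qquad
w_S:=\frac{|\Haf_S|^2}{\dE_Q|\Haf_S|^2},\qquad Z:=\dE_S\,w_S .
\end{align}
The denominator of $w_S$ is positive and does not depend on $S$.

As in~\cite{arrazola,cmt}, we consider an ideal device programmed with a multiple of $X$ and post-selected on $2m$ photons in distinct modes. It outputs a window $S$ with probability proportional to $|\Haf_S|^2$. Equivalently, its output has density $w_S/Z$ with respect to a uniform window. If $Z=0$, the output is defined arbitrarily. We write $\GBS^N(G)$ for $N$ independent samples.

A \emph{GBS-assisted algorithm} is a circuit $D$ applied to $(G,\GBS^N(G))$. This includes ranking nodes by frequency, computing higher-order correlations, and running a local search in $G$ from each sample.

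Throughout, $\epsilon\in(0,1)$ is fixed, $n$ is large, and the positive integers $m=m(n)$ and $K=K(n)$ satisfy
\begin{align}\label{eq:regime}
m,K\le n^{1-\epsilon},\qquad \lambda:=\frac{mK}{n}=o(\log n).
\end{align}
In particular, \eqref{eq:regime} holds whenever $m=O(\sqrt n)$ and $K=O(\sqrt n)$. Constants may depend on $p,\alpha,\beta,\epsilon$. Statements that do not involve the planted law need only $m\le n^{1-\epsilon}$.

\section{Methodology}\label{sec:method}

The weight $w_S$ may be hard to compute, but it depends only on the subgraph induced on $S$. A rejection sampler would draw uniform windows and ask for one bit about each, namely whether to accept it. In this section we study such one-bit questions with no restriction on the complexity of the answers.

\subsection{Definitions of Probes}

A \emph{labeling} $x$ of a set $R\subseteq\cV$ assigns a bit string to each vertex of $R$ and to each edge of $H$ inside $R$. For $U\subseteq \cV$, we write $x_U$ for the induced labeling of $R\cap U$. A graph is a labeling of $\cV$ with one bit on each edge. A \emph{product law} is a law under which the labels are independent.

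An \emph{oracle} is a family $f=(f_{t,S})$, indexed by $t\in\{1,\dots,T\}$ and by windows $S$, of arbitrary functions from labelings of $R\cap S$ to $[0,1]$. Its \emph{transcript} on $x$ consists of $T$ independent \emph{probes},
\begin{align}
\Pi_f(x):=\big((S_t,y_t)\big)_{t\le T},\qquad S_t\text{ a uniform window},\qquad y_t\sim\mathrm{Ber}\big(f_{t,S_t}(x_{S_t})\big).
\end{align}
A \emph{test} is a circuit $D$ that reads $x$ and a transcript and outputs one bit. Its acceptance probability is
\begin{align}
F^D_f(x):=\dP\big(D(x,\Pi_f(x))=1\big).
\end{align}
A size bound $s$ for tests is always taken to exceed their input length and a large absolute constant. In particular $T\le s$.

We call $\psi$ an \emph{$s$-probe function} if $\psi=2F^D_f-1$ for some test $D$ of size at most $s$ and some oracle $f$. This definition charges for the test but not for the oracle.

Let $\nu$ be a law on labelings, and let $\|\cdot\|_\nu$ be the norm of $L^2(\nu)$. A circuit $\Sim$ from labelings to transcripts \emph{$(s,\delta)$-simulates $f$ under $\nu$} if every test $D$ of size at most $s$ satisfies
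\begin{align}\label{eq:simulates}
\big\|F^D_f-F^D_{\Sim}\big\|_\nu\le\delta,\qquad\text{where } F^D_{\Sim}(x):=\dP\big(D(x,\Sim(x))=1\big).
\end{align}
Thus the two acceptance probabilities must be close on most inputs, and not only on average over the input. Our induction needs this stronger form.

\subsection{Key Technical Tools}

The first lemma reduces the simulation of a whole transcript to a question about a single window.

\begin{lemma}[From One Window to a Transcript]\label{lem:boost}
Let $\nu$ be a law on labelings of $R$. For each window $S$, let $\nu_S$ be any law on labelings of $R\cap S$. Let $s$ be a size bound, let $s',B\ge1$ and $\delta\in(0,1)$, and put $\eta:=\delta^2/(16s)$. Call $S$ \emph{good} if, for every $5s$-probe function $\psi$, there is a deterministic circuit $g$ on labelings of $R\cap S$, of size at most $s'$ and with $|g|\le B$, such that
\begin{align}\label{eq:good}
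\Big|\dE_{x\sim\nu}\big[u(x_S)\psi(x)\big]-\dE_{\nu_S}[u\,g]\Big|\le\eta
\qquad\text{for every function } u \text{ with } |u|\le1 .
\end{align}
If a uniform window is good with probability at least $1-\eta$, then every oracle is $(s,\delta)$-simulated under $\nu$ by a circuit of size $(ss'B/\delta)^{O(1)}$.
\end{lemma}

The proof, in Appendix~\ref{app:boost}, repeatedly improves a candidate oracle $h$. Each improvement is described by a hybrid experiment that uses both the true oracle and $h$. Implementing this experiment directly would be too costly: the true oracle has no small circuit, and the calls to $h$ would multiply the circuit size in every round. However, the experiment defines a $5s$-probe function whatever the complexity of either oracle. Each round therefore only adds a circuit of size $s'$.

The second lemma supplies these circuits for product laws.

\begin{lemma}[Probe Functions Have Small Circuits]\label{lem:product}
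For every $c\ge1$ there is $C$ such that the following holds for large $n$. Let $U\subseteq R\subseteq\cV$, let $\nu$ be a product law on labelings of $R$ with labels of at most $c\log_2 n$ bits, and let $\psi$ be an $n^c$-probe function. Then some deterministic circuit $g$ of size at most $n^C$, with $|g|\le1$, satisfies
\begin{align}
\big\|\dE_\nu[\psi\mid x_U]-g(x_U)\big\|_\nu\le n^{-c}.
\end{align}
\end{lemma}

Appendix~\ref{app:product} proves this by induction on the order of magnitude of $|U|$. Lemma~\ref{lem:boost} reduces the claim for $U$ to the claim for $U\cap S$, and by~\eqref{eq:spread} this set is smaller by a power of $n$. After $O(1/\epsilon)$ reductions only a bounded number of vertices remain, and a table of values suffices. Each reduction has polynomial cost, and their number does not depend on the required accuracy.

\section{Classical Replacement of the Sampler}\label{sec:main}

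We now simulate probes on planted graphs, whose edges are not independent. We then bound the GBS weights well enough for rejection sampling, and combine the two results.

\subsection{Simulation of Probes}

\begin{theorem}[Random Probes Can Be Simulated]\label{thm:probes}
Assume~\eqref{eq:regime}. For every $c\ge1$ there is $C$ such that the following hold for large $n$.
\begin{itemize}
\item[(i)] Let $\nu$ be a product law on labelings of $\cV$ with labels of at most $c\log_2n$ bits. Every oracle is $(n^c,n^{-c})$-simulated under $\nu$ by a circuit of size at most $n^C$.
\item[(ii)] For every oracle on graphs, a single circuit of size at most $n^C$ $(n^c,n^{-c})$-simulates it under both $Q$ and $P$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:probes}.

\begin{proofsketch}
Part (i) combines the two lemmas. For part (ii), we first let each vertex be planted independently. The pair consisting of the background graph and the planting marks then has a product law. Lemma~\ref{lem:product} gives a circuit for each window, but this circuit needs the marks in the window as input. We generate the marks by a greedy randomized procedure and correct their law with an importance weight. Since a window contains $o(\log n)$ planted vertices on average, this weight is polynomially bounded outside a rare event. This verifies~\eqref{eq:good} for the mixture of the null and planted laws.
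\end{proofsketch}

\begin{remark}[The Condition on $mK$]\label{rem:sharp}
Suppose that $\lambda\ge7\log_{1/p}n$, and let $k=\lceil3\log_{1/p}n\rceil$. By a first-moment bound, with probability $1-o(1)$ a null graph has no $k$-clique ($k\times k$ biclique in the bipartite case). Under $P$, the number of planted vertices in a window, or in each of its sides, is hypergeometric with mean at least $2k$. It is at least $k$ with probability $1-o(1)$ by Chebyshev's inequality. Hence one probe, asking whether the window contains such a subgraph, has advantage $1-o(1)$. Extending part (ii) to this range, for instance with $K=\lfloor n^{1/3}\rfloor$, would refute the planted (bi)clique conjecture.
\end{remark}

\subsection{Evaluation of Hafnian Moments}

Rejection sampling is efficient if large weights carry little mass and the normalization $Z$ is not too small. Both properties hold despite the cancellations in a signed Hafnian.

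\begin{proposition}[Polynomial Bounds on the Weights]\label{prop:flat}
Assume~\eqref{eq:regime}. There is a constant $C_1$ such that, for $G\sim Q$ and for $G\sim P$,
\begin{align}
\dE_G\,\dE_S\big[w_S^{3/2}\big]\le n^{C_1},\qquad
\dP\big(Z<n^{-C_1}\big)=O(m^2/n^2).
\end{align}
\end{proposition}

The proof is in Appendix~\ref{app:flat}.

\begin{proofsketch}
Fourth moments of Hafnians are sums over four matchings. We bound them by exponential moments of the number of cycles in the union of two random matchings. These moments are polynomial for matchings of the same window and $1+O(m^2/n^2)$ for independent windows. Under $P$, we expand the Hafnian along the planted edges. The exponent $3/2$ is small enough that windows with many planted vertices do not dominate.
\end{proofsketch}

\subsection{Consequences on Planted Clique Detection}

Our main result is the following.

\begin{theorem}[Removal of the Sampler]\label{thm:main}
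Fix $p\in(0,1)$ and $(\alpha,\beta)\in\mathbb{C}^2\setminus\{(0,0)\}$, and assume~\eqref{eq:regime}. For every $c\ge1$ there is $C$ such that the following holds for large $n$ and every $N\le n^c$. There is a classical circuit $\Sim$ of size at most $n^C$, mapping a graph to $N$ windows, such that for every circuit $D$ of size at most $n^c$,
\begin{align}\label{eq:main}
\Big|\dP\big(D(G,\GBS^N(G))=1\mid G\big)-\dP\big(D(G,\Sim(G))=1\mid G\big)\Big|\le n^{-c}
\end{align}
with probability $1-O(m^2/n^2)$ over $G\sim Q$, and also with probability $1-O(m^2/n^2)$ over $G\sim P$.
\end{theorem}

The proof is in Appendix~\ref{app:main}.

\begin{proofsketch}
Let the oracle accept a window with probability $\min(w_S/B,1)$, where $B$ is a large power of $n$. By Proposition~\ref{prop:flat}, the accepted windows among polynomially many probes are close in total variation to GBS samples. Selecting them and running $D$ is a polynomial-size test, so Theorem~\ref{thm:probes} applies.
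\end{proofsketch}

\begin{corollary}[No Superpolynomial Advantage]\label{cor:main}
Assume~\eqref{eq:regime}, for instance $m=O(\sqrt n)$ and $K=O(\sqrt n)$.
\begin{itemize}
\item[(i)] If polynomial-size GBS-assisted algorithms detect the planted biclique with advantage $\rho_n$, then polynomial-size classical circuits do so with advantage at least $\rho_n-O(m^2/n^2)$.
\item[(ii)] If polynomial-size GBS-assisted algorithms find a $K\times K$ biclique in $G\sim P$ with probability $\rho_n$, then polynomial-size classical circuits do so with probability at least $\rho_n-O(m^2/n^2)$.
\end{itemize}
The same statements hold for cliques. In particular, for $m=O(\sqrt n)$, the planted (bi)clique conjecture holds against GBS-assisted algorithms if and only if it holds against classical circuits.
\end{corollary}

\begin{proof}
Take $c\ge2$ large enough and feed $\Sim(G)$ to the algorithm in place of the samples. For (i), average~\eqref{eq:main} over each of the two laws. For (ii), apply~\eqref{eq:main} to the circuit that runs the algorithm and checks its output against $G$.
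\end{proof}

\begin{remark}
The argument for (ii) applies to any goal that can be checked in polynomial time. It covers, for example, finding a subgraph of prescribed size and density, or a clique of prescribed size in an Erd\H{o}s--R\'enyi graph with nothing planted.
\end{remark}

\section{Discussion}\label{sec:discussion}

We comment on the scope of the results and then state a by-product that does not involve planting.

\paragraph{Planted Clique as a Cryptographic Assumption.}
Corollary~\ref{cor:main} is a reduction. An adversary who breaks the planted clique assumption using GBS samples of the instance yields a classical non-uniform adversary. This remains true if the sampler is classically hard to reproduce. There is no conflict between the two statements, because $\Sim$ does not approximate the GBS distribution in total variation. It selects its windows from a fixed list of polynomial length, and is only guaranteed to fool circuits of the prescribed size.

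\paragraph{What Remains Open.}
The exponent $C$ is much larger than $c$, so polynomial speedups are not excluded. We do not know how to compute the advice efficiently. Our model is the fixed-photon-number, collision-free model of~\cite{cmt}, extended to complex amplitudes. It does not include outcomes with collisions, amplitudes that vary with $n$, or a device programmed with an arbitrary matrix computed from $G$. Finally, Remark~\ref{rem:sharp} concerns general oracles. We do not know whether Theorem~\ref{thm:main} itself extends to $mK\gg n\log n$, which for $K\le\sqrt n$ lies beyond the regime $m=O(\sqrt n)$.

\paragraph{Verification of GBS on Random Matrices.}
Suppose that a verifier sends a random matrix to a device and examines the samples that come back. Let the entries $X_e$, $e\in H$, be independent with a common complex law, and define $\GBS^N(X)$ from $|\Haf_S|^2$ as before.

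\begin{theorem}[No Efficient Verifier]\label{thm:verify}
Let $m\le n^{1-\epsilon}$. For every $c\ge1$ there is $C$ such that the following holds for large $n$ and every $N\le n^c$. Suppose that the entries take at most $n^c$ values and satisfy $\dE X_e=0$, $\dE|X_e|^2=1$ and $\dE|X_e|^4\le c$. Then there is a classical circuit $\Sim$ of size at most $n^C$ such that, for every circuit $D$ of size at most $n^c$,
\begin{align}
\Big|\dP\big(D(X,\GBS^N(X))=1\mid X\big)-\dP\big(D(X,\Sim(X))=1\mid X\big)\Big|\le n^{-c}
\end{align}
with probability $1-O(m^2/n^2)$ over $X$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. One admissible law is the complex Gaussian, truncated and rounded symmetrically to $O(\log n)$ bits and rescaled. With the bipartite host and $m=\Theta(\sqrt n)$, this is a finite-precision version of the ensemble in the hardness theorem of~\cite{grier}. In contrast to~\cite{aa2}, the imitating circuit is fixed before the matrix is drawn, so the verifier cannot defeat it by choosing a fresh instance.

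\section{Conclusion}\label{sec:conclusion}

We have shown that, in the collision-free regime, GBS gives no superpolynomial advantage over classical circuits for planted biclique or planted clique problems. This holds for every fixed complex encoding of edges and non-edges and for all polynomial-size post-processing. The proof uses only two features of the sampler: the weight of a sample depends on a small induced subgraph, and the weights obey polynomial bounds. Theorem~\ref{thm:probes} applies equally to any other sampler with these features.

\appendix

\section{Proof of Lemma~\ref{lem:boost}}\label{app:boost}

\begin{proof}
Fix an oracle $f$ with $T\le s$ probes.

\medskip\noindent\textbf{Step 1: Express the squared error through probe functions.}
Let $h$ be another oracle with $T$ probes, let $D$ be a test of size at most $s$, and put $\Delta:=F_f^D-F_h^D$. Consider the experiment in which the probes before position $t$ are answered by $h$ and those after it by $f$. Let $\Gamma_{t,S}(x)$ be the acceptance probability of $D$ when probe $t$ is set to $(S,1)$, minus its acceptance probability when probe $t$ is set to $(S,0)$. Replacing $f$ by $h$ one position at a time gives
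\begin{align}
\Delta(x)=\sum_{t=1}^T\dE_S\big[(f_{t,S}-h_{t,S})(x_S)\,\Gamma_{t,S}(x)\big].
\end{align}
Multiply by $\Delta(x)$ and integrate. With $\psi_{t,S}:=\Delta\,\Gamma_{t,S}$, we obtain
\begin{align}\label{eq:hybrid}
\|\Delta\|_\nu^2=\sum_{t=1}^T\dE_S\,\dE_{x\sim\nu}\big[(f_{t,S}-h_{t,S})(x_S)\,\psi_{t,S}(x)\big].
\end{align}

Each $\psi_{t,S}$ is a $5s$-probe function. To see this, run $D$ four times on $x$ with independent probes and coins. The first run uses $f$ and the second uses $h$. The last two use the hybrid above, with probe $t$ hard-wired to $(S,1)$ and $(S,0)$ respectively. Together these $4T-2$ probes form the transcript of one oracle. Given the four outputs $d_1,\dots,d_4$, accept with probability $[1+(d_1-d_2)(d_3-d_4)]/2$. This test has size $4s+O(1)\le 5s$ and acceptance probability $(1+\psi_{t,S}(x))/2$.

\medskip\noindent\textbf{Step 2: Decrease a potential.}
Start from $h=0$ and define
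\begin{align}
\Psi(h):=\sum_{t=1}^T\dE_S\,\|f_{t,S}-h_{t,S}\|_{\nu_S}^2\in[0,s].
\end{align}
Suppose that some test of size at most $s$ has $\|\Delta\|_\nu>\delta/2$. For good $S$, let $g_{t,S}$ be the circuit provided for $\psi_{t,S}$. For other $S$, let $g_{t,S}=0$. Apply~\eqref{eq:good} with $u=f_{t,S}-h_{t,S}$. For each $t$, the windows that are not good contribute at most $\eta$ to~\eqref{eq:hybrid}. Hence
\begin{align}
\sum_{t=1}^T\dE_S\,\dE_{\nu_S}\big[(f_{t,S}-h_{t,S})\,g_{t,S}\big]\ge\frac{\delta^2}{4}-2T\eta\ge\frac{\delta^2}{8}.
\end{align}
Choose a power of two $\gamma$ between $\delta^2/(16sB^2)$ and $\delta^2/(8sB^2)$. Replace each $h_{t,S}$ by $h_{t,S}+\gamma g_{t,S}$, clipped to $[0,1]$. Clipping cannot increase the distance to $f_{t,S}$, so $\Psi$ decreases by at least
\begin{align}
\frac{\gamma\delta^2}{4}-\gamma^2sB^2\ge\frac{\gamma\delta^2}{8}\ge\frac{\delta^4}{128\,sB^2}.
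\end{align}
After at most $128s^2B^2/\delta^4$ rounds we therefore have $\|F_f^D-F_h^D\|_\nu\le\delta/2$ for all tests of size at most $s$.

For fixed $(t,S)$, the final $h_{t,S}$ is computed by evaluating one circuit of size at most $s'$ for each round, with exact dyadic additions and clippings. It thus has a circuit of size $(ss'B/\delta)^{O(1)}$.

\medskip\noindent\textbf{Step 3: Keep only polynomially many windows.}
For each $D$ and $x$, the number $F_h^D(x)$ is the mean of a $[0,1]$-valued function of $(S_1,\dots,S_T)$. There are $2^{O(s\log s)}$ pairs $(D,x)$. By Hoeffding's inequality and a union bound, some list of $O(\delta^{-2}s\log s)$ tuples of windows reproduces all these means within $\delta/2$. We take the length of the list to be a power of two.

The circuit $\Sim$ stores this list and the circuits $h_{t,S}$ for the windows in it. It picks a uniform tuple from the list and draws $y_t\sim\mathrm{Ber}(h_{t,S_t}(x_{S_t}))$ independently. This can be done exactly, since the probabilities are dyadic. Then $|F_h^D-F^D_{\Sim}|\le\delta/2$ everywhere, and~\eqref{eq:simulates} follows.
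\end{proof}

\section{Proof of Lemma~\ref{lem:product}}\label{app:product}

We use the following \emph{averaging bound} here and in Appendix~\ref{app:probes}. Let $\phi_\omega$ be a random function with $|\phi_\omega|\le B$. The average of $k$ independent copies has expected squared $L^2(\nu)$ distance at most $B^2/k$ from $\dE_\omega\phi_\omega$. Hence there are fixed $\omega_1,\dots,\omega_k$ with
\begin{align}\label{eq:avg}
\Big\|\frac1k\sum_{i=1}^k\phi_{\omega_i}-\dE_\omega\phi_\omega\Big\|_\nu\le\frac{B}{\sqrt k}.
\end{align}
We always round $k$ up to a power of two.

\begin{proof}
Let $\mathcal{L}(j)$ be the statement of the lemma, for all $c\ge1$, under the extra hypothesis $|U|\le c\,n^{j\epsilon/2}$. Increasing $c$ only strengthens the statement, and $|\cV|\le2n$. It therefore suffices to prove $\mathcal{L}(j)$ for $j=\lceil2/\epsilon\rceil$. We use induction on $j$.

\medskip\noindent\textbf{Step 1: Tabulate the base case.}
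If $|U|\le c$, then $x_U$ has at most $c(c+c^2)\log_2n$ bits. A table of the values of $\dE_\nu[\psi\mid x_U]$, rounded to accuracy $n^{-c}$, has polynomial size. This proves $\mathcal{L}(0)$.

Now let $j\ge1$ and assume $\mathcal{L}(j-1)$.

\medskip\noindent\textbf{Step 2: Prove $\mathcal{L}(j)$ when $U=R$.}
Write $\psi=2F_f^D-1$. We apply Lemma~\ref{lem:boost} with $s=n^c$, $\delta=n^{-c}/4$, $B=1$, and $\nu_S$ equal to the law of $x_S$ under $\nu$. Then $\eta=n^{-3c}/256$.

Put $c':=8c/\epsilon$ and $k:=\lceil c'n^{(j-1)\epsilon/2}\rceil$. Since $|R|\le cn^{j\epsilon/2}$ and $c'\ge2ec$, the bound~\eqref{eq:spread} gives
\begin{align}
\dP(|R\cap S|\ge k)\le\binom{|R|}{k}\Big(\frac{2m}{n}\Big)^k
\le\Big(\frac{2ec}{c'}\,n^{-\epsilon/2}\Big)^k\le n^{-c'\epsilon/2}=n^{-4c}\le\eta .
\end{align}

Every window with $|R\cap S|<k$ is good. Indeed, let $\psi'$ be a $5s$-probe function. Since $5s\le n^{c'}$, we may apply $\mathcal{L}(j-1)$ with the constant $c'$ and the subset $R\cap S$. It gives a circuit $g$, of polynomial size $s'$ independent of $\psi'$ and $S$, within $n^{-c'}\le\eta$ of $\dE_\nu[\psi'\mid x_S]$ in $L^2(\nu)$. This implies~\eqref{eq:good}.

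Lemma~\ref{lem:boost} now gives a polynomial-size circuit $\Sim$. The mean of $2D(x,\Sim(x))-1$ over the random bits is within $2\delta=n^{-c}/2$ of $\psi$ in $L^2(\nu)$. By~\eqref{eq:avg}, averaging over $4n^{2c}$ fixed choices of those bits adds an error of at most $n^{-c}/2$. This is the required deterministic circuit.

\medskip\noindent\textbf{Step 3: Prove $\mathcal{L}(j)$ for general $U\subseteq R$.}
Write $x=(x_U,z)$, where $z$ collects the remaining labels. By independence,
\begin{align}
\dE_\nu[\psi\mid x_U]=\dE_z\,\psi(x_U,z).
\end{align}
For fixed $z$, the function $\psi(\cdot,z)$ is an $n^c$-probe function on labelings of $U$, because $z$ can be hard-wired into both the test and the oracle. Step 2, with $U$ in place of $R$ and $c+1$ in place of $c$, approximates it within $n^{-c-1}$ by a circuit $g_z$. The polynomial bound on the size of $g_z$ does not depend on $z$.

By~\eqref{eq:avg}, the average of $\psi(\cdot,z)$ over $4n^{2c}$ suitable values of $z$ is within $n^{-c}/2$ of $\dE_z\psi(\cdot,z)$. The average of the corresponding circuits $g_z$ has total error at most $n^{-c}/2+n^{-c-1}\le n^{-c}$. This proves $\mathcal{L}(j)$.
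\end{proof}

\section{Proof of Theorem~\ref{thm:probes}}\label{app:probes}

\begin{proof}
For part (i), take $s=n^c$, $\delta=n^{-c}$, $B=1$, and let $\nu_S$ be the marginal of $\nu$. Lemma~\ref{lem:product}, with $U=S$ and the constant $4c$, shows that every window is good. Lemma~\ref{lem:boost} gives the claim. We prove part (ii) in five steps.

\medskip\noindent\textbf{Step 1: Pass to independent planting.}
Let $q:=K/n$. Draw $G^0\sim Q$ and independent marks $\sigma_v\sim\mathrm{Ber}(q)$ for $v\in\cV$. Obtain $G$ from $G^0$ by adding all host edges between marked vertices. We write $P^*$ for this model and for the resulting law of $G$.

The law $P$ is $P^*$ conditioned on having exactly $K$ marks, on each side in the bipartite case. Since $K$ is a mode of $\mathrm{Bin}(n,q)$, this event has probability at least $(n+1)^{-2}$. Thus, with $\nu:=(Q+P^*)/2$, both $Q$ and $P$ are bounded pointwise by $2(n+1)^2\nu$. It suffices to $(s,\delta)$-simulate the oracle under $\nu$, with $s=n^c$ and $\delta=n^{-c}/(2n+2)$.

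We apply Lemma~\ref{lem:boost}, taking $\nu_S$ to be the law of $G_S$ under $Q$. Here $\eta=\delta^2/(16s)$ is an inverse polynomial. Fix a window $S$ and a $5s$-probe function $\psi$ on graphs. Lemma~\ref{lem:product} gives a polynomial-size circuit $g^0$, with $|g^0|\le 1$, that is within $\eta$ of $\dE_Q[\psi\mid G_S]$ in $L^2(Q)$. We shall construct a polynomial-size circuit $g^1$, with $|g^1|\le B:=5n/\eta$, such that
\begin{align}\label{eq:goal}
\Big|\dE_{P^*}\big[u(G_S)\psi(G)\big]-\dE_Q\big[u(G_S)g^1(G_S)\big]\Big|\le\eta\qquad\text{for all } |u|\le1.
\end{align}
Then $g=(g^0+g^1)/2$ satisfies~\eqref{eq:good}, so every window is good and the theorem follows. All size bounds below are uniform in $S$ and $\psi$.

\medskip\noindent\textbf{Step 2: Obtain a circuit that reads the marks.}
The pair $x=(G^0,\sigma)$ is a labeling with a product law. The graph $G$ is computed from $x$ with $O(n^2)$ gates, and $G_S$ is a function of $x_S$. Hence $x\mapsto\psi(G)$ is a $(5s+O(n^2))$-probe function. By Lemma~\ref{lem:product}, there is a polynomial-size deterministic circuit $\phi$ with $|\phi|\le1$ and
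\begin{align}\label{eq:phi}
\Big|\dE_{P^*}\big[u(G_S)\psi(G)\big]-\dE_{P^*}\big[u(G_S)\phi(x_S)\big]\Big|\le\frac\eta5
\qquad\text{for all } |u|\le1 .
\end{align}
From now on $Y$ denotes a graph on $S$ and $\sigma$ denotes the marks on $S$. Given $G_S=Y$ and $\sigma$, the graph $G^0_S$ agrees with $Y$ except on host edges between marked vertices, where its entries are independent $\mathrm{Ber}(p)$ variables. Let $\bar\phi(Y,\sigma)$ be the mean of $\phi$ over these variables. The second expectation in~\eqref{eq:phi} equals $\dE_{P^*}[u(G_S)\bar\phi(G_S,\sigma)]$.

\medskip\noindent\textbf{Step 3: Generate the marks from the graph.}
Order the vertices of $S$ as $v_1,\dots,v_{2m}$, and write $\sigma_i$ for the mark of $v_i$. Let $a_i$ be the number of marked vertices among $v_1,\dots,v_{i-1}$ that are adjacent to $v_i$ in $H$. Let $I_i\in\{0,1\}$ indicate that $v_i$ is joined in $Y$ to all of these vertices. Define
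\begin{align}
\ell_i:=1-q+q\,p^{-a_i}I_i,\qquad L(Y,\sigma):=\prod_{i=1}^{2m}\ell_i .
\end{align}
Let $\pi(\cdot\mid Y)$ be the law obtained by visiting the vertices in order and marking $v_i$ with probability $qp^{-a_i}I_i/\ell_i$. Each host edge between marked vertices is counted exactly once, at its later endpoint. Therefore
\begin{align}\label{eq:change}
P^*(Y,\sigma)=Q(Y)\prod_{i=1}^{2m}(1-q)^{1-\sigma_i}\big(qp^{-a_i}I_i\big)^{\sigma_i}
=Q(Y)\,\pi(\sigma\mid Y)\,L(Y,\sigma),
\end{align}
with the convention $0^0=1$. Put
\begin{align}
\bar g(Y):=\dE_{\sigma\sim\pi(\cdot\mid Y)}\big[\min(L,B)\,\bar\phi(Y,\sigma)\big].
\end{align}
By~\eqref{eq:change}, for all $|u|\le1$,
\begin{align}\label{eq:trunc}
\big|\dE_{P^*}[u\,\bar\phi]-\dE_Q[u\,\bar g]\big|\le\dE_Q\,\dE_\pi\big[L\,\II_{L>B}\big]=P^*(L>B).
\end{align}

\medskip\noindent\textbf{Step 4: Bound the importance weight.}
Let $r:=\lfloor\epsilon\log_{1/p}n\rfloor$. Since $q\le n^{-\epsilon}$, we have $qp^{-r}\le1$. The number of marks in $S$ is binomial with mean $2\lambda$. It exceeds $r$ with probability at most $(2e\lambda/r)^r$. This is $n^{-\omega(1)}$, because $\lambda=o(\log n)$ and $r=\Theta(\log n)$.

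Under $P^*$, reveal the vertices in order, each with its mark and its edges to earlier vertices. The value $a_i$ is determined by the past, and $P^*(I_i=1\mid\text{past})\le q+p^{a_i}$. When $a_i\le r$, it follows that
\begin{align}
\dE_{P^*}[\ell_i\mid\text{past}]\le1+q^2p^{-a_i}\le1+q .
\end{align}
Successive conditioning gives $\dE_{P^*}\big[L\prod_i\II_{a_i\le r}\big]\le(1+q)^{2m}\le e^{2\lambda}\le n$. By Markov's inequality,
\begin{align}\label{eq:tail}
P^*(L>B)\le\frac nB+n^{-\omega(1)}\le\frac{2\eta}{5}.
\end{align}

\medskip\noindent\textbf{Step 5: Fix the randomness.}
The randomness in $\bar g$ can be drawn independently of $Y$. For each $i$ and each $0\le a<2m$, draw a bit with mean $qp^{-a}/(1-q+qp^{-a})$. Mark $v_i$ if $I_i=1$ and the bit indexed by $(i,a_i)$ equals one. Also draw one $\mathrm{Ber}(p)$ bit for each host edge inside $S$, to be used in reconstructing $G_S^0$.

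For each fixed choice of these bits, a polynomial-size circuit computes $\sigma$ and $\phi$ from $Y$. The number $L$ is a product of $2m$ factors, each at most $p^{-2m}$, that can be read from a table stored to polynomially many bits. Hence a polynomial-size circuit with values in $[-B,B]$ computes $\min(L,B)\,\phi$ within $\eta/5$. By~\eqref{eq:avg}, an average $g^1$ of $(5B/\eta)^2$ such circuits satisfies $\|g^1-\bar g\|_Q\le2\eta/5$. Together with~\eqref{eq:phi}, \eqref{eq:trunc} and~\eqref{eq:tail}, this proves~\eqref{eq:goal}.
\end{proof}

\section{Proof of Proposition~\ref{prop:flat}}\label{app:flat}

\begin{proof}
Let $\mu:=p\alpha+(1-p)\beta$ be the mean of an entry under $Q$. The weights are unchanged if $X$ is multiplied by a nonzero constant. We may therefore assume either that $\mu=0$ and $\dE_Q|X_e|^2=1$, or that $\mu=1$.

\medskip\noindent\textbf{Step 1: Count cycles in two random matchings.}
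For matchings $M$ and $M'$, let $\cyc(M,M')$ be the number of cycles in their union, where a common edge counts as a cycle of length two. We claim that, for fixed $\theta\ge1$ and independent uniform $M,M'$,
\begin{align}
\dE\,\theta^{\cyc(M,M')}&\le(m+1)^\theta &&\text{for perfect matchings of one window},\label{eq:cyc1}\\
\dE\,\theta^{\cyc(M,M')}&\le1+O(m^2/n^2)&&\text{for $m$-edge matchings of $H$}.\label{eq:cyc2}
\end{align}
Fix $M$, and build $M'$ by repeatedly adding a uniform edge disjoint from the edges already added. The number of choices at each stage does not depend on the earlier choices, so $M'$ is uniform. A new edge creates at most one cycle, and does so only by joining the two ends of a path.

In the first setting, when $i$ edges remain to be added, there are $i$ paths and at least $i^2$ available edges. The expectation is thus at most $\prod_{i\le m}(1+\theta/i)\le\prod_{i\le m}(1+1/i)^\theta=(m+1)^\theta$. In the second setting, at most $m$ paths can be closed, since each such path contains an edge of $M$. At least $n^2/4$ edges are available, since $m=o(n)$. The expectation is thus at most $(1+4\theta m/n^2)^m$.

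\medskip\noindent\textbf{Step 2: Treat mean-zero entries under the null law.}
The following expansion is of the kind used for fourth moments of random determinants~\cite{nrr} and permanents~\cite{aa}. Suppose only that the entries are independent, with $\dE X_e=0$, $\dE|X_e|^2\le1$ and $\dE|X_e|^4\le\theta$, where $\theta\ge3$. We claim that for all windows $S,S'$,
\begin{align}\label{eq:four}
\dE\big[|\Haf_S|^2|\Haf_{S'}|^2\big]\le\sum_{M\in\PM(S)}\ \sum_{M'\in\PM(S')}\theta^{\cyc(M,M')}.
\end{align}
Expand the left side over $M_1,M_2\in\PM(S)$ and $M_3,M_4\in\PM(S')$. A term vanishes if some edge is used exactly once. Consider any other term. If $M_1$ and $M_2$ use different edges at a vertex, then $M_3$ and $M_4$ must use these same two edges. The same holds with the two pairs exchanged. Hence $M_1\triangle M_2=M_3\triangle M_4=:\cC$, a disjoint union of cycles. Every edge that appears is used twice or four times.

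Associate with this term the pair
\begin{align}
M:=M_1\in\PM(S),\qquad M':=(M_2\cap\cC)\cup(M_3\setminus\cC)\in\PM(S').
\end{align}
The edges used four times are exactly those of $M\cap M'$, so the term has modulus at most $\theta^{|M\cap M'|}$. The quadruple is determined by $(M,M')$ together with one of three choices for each cycle of length at least four in $M\cup M'$. Either the cycle is not in $\cC$, or it is in $\cC$ and $M_3$ agrees on it with $M_1$, or it is in $\cC$ and $M_3$ agrees on it with $M_2$. Since $\theta\ge3$, this proves~\eqref{eq:four}.

If all variances equal one, then $\dE|\Haf_S|^2=\Lambda_m$ by orthogonality. A uniform perfect matching of a uniform window is a uniform $m$-edge matching of $H$. Thus~\eqref{eq:cyc1}--\eqref{eq:four} give
\begin{align}\label{eq:null0}
\dE\,w_S^2\le(m+1)^\theta,\qquad \dE Z=1,\qquad\dE Z^2\le1+O(m^2/n^2).
\end{align}
By Chebyshev's inequality, $\dP(Z<1/2)=O(m^2/n^2)$. This proves both claims under $Q$ when $\mu=0$.

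\medskip\noindent\textbf{Step 3: Treat entries of mean one.}
Let $\mu=1$ and $b:=\max(|\alpha|,|\beta|)\ge1$. Condition on the planted set, and let $a$ be the number of planted vertices in $S$, with $a=0$ under $Q$. Expand $\dE|\Haf_S|^4$ over $M_1,\dots,M_4\in\PM(S)$. An unplanted edge used once contributes a factor $1$. At most $2a$ planted edges are used once, and each contributes at most $b$ in modulus. An edge used $k\ge2$ times contributes at most $b^k\le b^{2\binom k2}$. By H\"older's inequality over the six pairs of matchings, and by~\eqref{eq:cyc1},
\begin{align}\label{eq:mean1}
\dE|\Haf_S|^4\le b^{2a}\Lambda_m^4\,\dE\prod_{i<j}b^{2|M_i\cap M_j|}
\le b^{2a}\Lambda_m^4\,\dE\,b^{12|M_1\cap M_2|}\le b^{2a}\Lambda_m^4\,(m+1)^{b^{12}} .
\end{align}
Since $\dE_Q\Haf_S=\Lambda_m$, we get $\Lambda_m^2\le\dE_Q|\Haf_S|^2\le n^{O(1)}\Lambda_m^2$ and $\dE_Qw_S^2\le n^{O(1)}$.

Let $W:=\dE_S\Haf_S/\Lambda_m$. Then $\dE_QW=1$. For independent uniform $m$-edge matchings $M,M'$, the bound~\eqref{eq:cyc2} gives
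\begin{align}
\dE_Q|W|^2\le\dE\,b^{2|M\cap M'|}\le1+O(m^2/n^2).
\end{align}
So $|W|\ge1/2$ with probability $1-O(m^2/n^2)$. By the Cauchy--Schwarz inequality, $Z\ge|W|^2\Lambda_m^2/\dE_Q|\Haf_S|^2$, which is then at least $n^{-O(1)}$. This proves both claims under $Q$ when $\mu=1$.

\medskip\noindent\textbf{Step 4: Bound the moment under the planted law.}
Condition on $S$ and on the planted set, and let $a\le2m$ be the number of planted vertices in $S$. We claim that, for some constant $A$,
\begin{align}\label{eq:cond}
\dE\big[w_S^{3/2}\mid S,\text{ planted set}\big]\le n^{O(1)}\Big[A\Big(1+\frac a{\sqrt m}\Big)\Big]^{3a/2}.
\end{align}
For $\mu=1$ this follows from~\eqref{eq:mean1}.

For $\mu=0$, let $\Haf^\circ$ denote the Hafnian after the entries on planted edges are set to zero. Then
\begin{align}
\Haf_S=\sum_J\alpha^{|J|}\,\Haf^\circ_{S\setminus V(J)},
\end{align}
where $J$ ranges over the matchings of planted edges inside $S$, and $V(J)$ is the vertex set of $J$. At most $\binom a{2j}a^j$ of these matchings have $j$ edges. The bound~\eqref{eq:four} allows entries that are identically zero. Together with~\eqref{eq:cyc1}, it shows that $\Haf^\circ_{S\setminus V(J)}$ has $L^4$ norm at most $(m+1)^{\theta/4}\Lambda_{m-j}^{1/2}$. Moreover $\Lambda_m/\Lambda_{m-j}\ge m!/(m-j)!\ge(m/e)^j$. The triangle inequality yields
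\begin{align}
\frac{\|\Haf_S\|_4}{\Lambda_m^{1/2}}
\le(m+1)^{\theta/4}\sum_{j\le a/2}\binom a{2j}\Big(|\alpha|\,a\sqrt{e/m}\Big)^j
\le(m+1)^{\theta/4}\,2^a\Big(1+|\alpha|\,a\sqrt{e/m}\Big)^{a/2}.
\end{align}
Cubing, and using $\|\cdot\|_3\le\|\cdot\|_4$, proves~\eqref{eq:cond}.

There are at most $2K$ planted vertices. By~\eqref{eq:spread}, a uniform window contains exactly $a\ge1$ of them with probability at most $\binom{2K}a(2m/n)^a\le(4e\lambda/a)^a$. For $1\le a\le2m$,
\begin{align}
\frac1a\Big(1+\frac a{\sqrt m}\Big)^{3/2}\le\sqrt2\Big(\frac1a+\frac{a^{1/2}}{m^{3/4}}\Big)\le2\Big(\frac1a+m^{-1/4}\Big).
\end{align}
Averaging~\eqref{eq:cond} therefore gives, for another constant $A'$,
\begin{align}
\dE_P\,\dE_S\big[w_S^{3/2}\big]\le n^{O(1)}\Big(1+\sum_{a\ge1}\Big(\frac{A'\lambda}{a}\Big)^a+\sum_{a\ge1}\big(A'\lambda m^{-1/4}\big)^a\Big).
\end{align}
The first sum is at most $e^{A'\lambda}=n^{o(1)}$. The second is $o(1)$, because $\lambda m^{-1/4}=\lambda^{3/4}(K/n)^{1/4}\to0$. This proves the moment bound under $P$.

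\medskip\noindent\textbf{Step 5: Bound the normalization under the planted law.}
A uniform window avoids all planted vertices with probability at least
\begin{align}
\Big(1-\frac K{n-2m}\Big)^{2m}=e^{-O(\lambda)}\ge\frac1n .
\end{align}
Deleting the planted vertices leaves a host of the same type, with $n-K$ in place of $n$, on which the graph has the null law. Let $Z'$ be the normalization of this smaller instance. The denominator in~\eqref{eq:w} is the same for both instances, so $Z\ge Z'/n$. Steps 1--3 used only $m=o(n)$. They show that $Z'\ge n^{-O(1)}$ with probability $1-O(m^2/n^2)$, which completes the proof.
\end{proof}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:verify}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
All probability bounds over $G$ below hold under each of $Q$ and $P$.

\medskip\noindent\textbf{Step 1: Truncate the weights.}
Let $B:=n^{4C_1+4c+6}$ and $\tau(G):=\dE_S[w_S\,\II_{w_S>B}]$. By Proposition~\ref{prop:flat},
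\begin{align}
\dE\,\tau\le n^{C_1}B^{-1/2}=n^{-C_1-2c-3}.
\end{align}
Call $G$ \emph{typical} if $Z\ge n^{-C_1}$ and $\tau\le n^{-C_1-2c-1}$. By Proposition~\ref{prop:flat} and Markov's inequality, $G$ fails to be typical with probability at most $O(m^2/n^2)+n^{-2}=O(m^2/n^2)$.

\medskip\noindent\textbf{Step 2: Extract samples from probes.}
Use the oracle $f_{t,S}(G_S):=\min(w_S/B,1)$, with $N$ blocks of $\lceil2n^{C_1+1}B\rceil$ probes. Let $\mathsf{Ext}$ be the polynomial-size circuit that outputs, from each block, the first window whose answer is $1$. If a block has no such window, it outputs a fixed one.

Suppose that $G$ is typical, and let $Z_B:=\dE_S\min(w_S,B)\ge Z-\tau$. Each answer equals $1$ with probability $Z_B/B\ge1/(2n^{C_1}B)$, so a block fails with probability at most $e^{-n}$. A successful block outputs a window with density $\min(w_S,B)/Z_B$. The GBS density $w_S/Z$ is at least $Z_B/Z$ times this density. The two laws are therefore within $1-Z_B/Z\le\tau/Z\le n^{-2c-1}$ in total variation. Summing over the blocks gives
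\begin{align}\label{eq:tv}
d_{\mathrm{TV}}\big(\mathsf{Ext}(\Pi_f(G)),\,\GBS^N(G)\big)\le n^c\big(n^{-2c-1}+e^{-n}\big)\le\frac{n^{-c}}2 .
\end{align}

\medskip\noindent\textbf{Step 3: Simulate the probes.}
Choose $c'\ge c+2$ so that the test $(G,\Pi)\mapsto D(G,\mathsf{Ext}(\Pi))$ has size at most $n^{c'}$ whenever $D$ has size at most $n^c$. Let $\Sim_0$ be the circuit given by Theorem~\ref{thm:probes}(ii) for $f$ and $c'$, and set $\Sim:=\mathsf{Ext}\circ\Sim_0$. By~\eqref{eq:simulates} and Markov's inequality, replacing $\Pi_f(G)$ by $\Sim_0(G)$ changes the acceptance probability by more than $n^{-c}/2$ only on a set of graphs of probability at most $4n^{-4}$. Combining this with~\eqref{eq:tv} proves~\eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:verify}]
Label each edge by the index of its entry among the at most $n^c$ possible values. This is a product law with labels of $O(\log n)$ bits. Put $w_S:=|\Haf_S|^2/\Lambda_m$. Step 2 of Appendix~\ref{app:flat} applies with $\theta=\max(3,c)$, and~\eqref{eq:null0} gives both conclusions of Proposition~\ref{prop:flat} for this law. The three steps of the preceding proof now apply, with $X$ in place of $G$ and part (i) of Theorem~\ref{thm:probes} in place of part (ii).
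\end{proof}

\end{document}
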